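\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Optimal Two-Stage Auctions for Crowdsourcing When Cheaper Workers Have Larger Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowdsourcing platforms buy small tasks from workers who privately know both their unit cost and their capacity, and who may deliver less than they are assigned. Mak and Lam proposed a two-stage auction for this setting, with a condition intended to make truthful play dominant. We first replace that condition with a necessary and sufficient one. A deterministic two-stage auction is strategyproof exactly when each worker receives his preferred workload under a tariff, set by the other bids, whose average rate does not increase with quantity. We then find the optimal auction for any number of independent workers with bounded types and continuously distributed costs of full support, when cheaper workers tend to have larger capacities in the hazard rate order. The auction ranks a worker's $y$-th unit by the ironed virtual cost of the types whose capacity exceeds $y$. It minimizes expected pay plus any separable convex Lipschitz penalty on workloads. The comparison class is all individually rational dominant-strategy mechanisms, including those that randomize or can prevent overstated capacities. Under a weaker dependence condition it remains optimal among deterministic strategyproof two-stage auctions. No regularity of virtual costs is needed. Serving the lowest bids first can cost more by an arbitrarily large factor.
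\end{abstract}

\begin{IEEEkeywords}
crowdsourcing, mechanism design, optimal auction, private capacity, nonlinear pricing
\end{IEEEkeywords}

\section{Introduction}
Much of the data used to train machine learning systems is produced in small pieces by paid crowds. A requester who needs many labels or recordings can use a reverse auction to decide who works and for how much. If each worker's only secret is his unit cost, the cheapest auction follows from the theory of Myerson \cite{Myerson}, which Koutsopoulos \cite{Kout} adapted to participatory sensing.

Workers also have limited time. Mak and Lam \cite{ML} therefore introduced a two-stage auction. A worker bids a cost and a capacity, receives an assignment, and is then paid in proportion to the acceptable work he delivers. Their main theorem asserts that truthful play is dominant whenever the allocation is monotone in the cost bid and is paired with Myerson's payment. To retain workers, they also proposed a family of allocation rules that runs from equal sharing to serving the lowest bids first. Garimidi, Neuder and Roughgarden \cite{GNR} recently studied similar rules without capacities, bounding their social cost.

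The closest work on optimality is that of Iyengar and Kumar \cite{IK} and Malakhov and Vohra \cite{MV}, later extended in \cite{Bhat}. They obtain the optimal auction for several capacitated bidders, even among Bayesian incentive compatible mechanisms, under two assumptions. Capacity cannot be overstated, and the virtual cost is non-decreasing in cost and non-increasing in capacity. The second assumption removes the temptation to withhold capacity. For a \emph{single} buyer, Fiat \emph{et al.} \cite{FedEx} dispense with the second assumption. Devanur, Haghpanah and Psomas \cite{DHP} replace both with concavity of the revenue curves, again for a single buyer. For several unit-demand buyers with non-linear utilities, the demand-based auctions of Feng, Hartline and Li \cite{FHL} are approximately optimal when the prior is known.

These results do not give the optimal auction in a natural case for crowdsourcing: many workers compete, and the practised ones are both cheaper and able to do more. The requester would then like to offer large workers a lower rate, so they have a reason to pose as small ones.

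We make two contributions. First, we characterize all deterministic strategyproof two-stage auctions (Theorem~\ref{thm:char}). This corrects the main theorem of \cite{ML}, whose statement omits a hypothesis, and turns it into an equivalence for arbitrary payment rules. Second, we give an explicit optimal auction for the case just described (Theorem~\ref{thm:opt}). We assume independent workers, bounded types, and continuously distributed costs of full support. Under a hazard rate condition, the auction is optimal among all individually rational dominant-strategy mechanisms. Under a weaker condition, it is optimal among deterministic strategyproof two-stage auctions. The objective may include a convex penalty on unequal workloads. To our knowledge, this is the first explicit optimal dominant-strategy auction for several bidders with private costs and capacities in the regime where withholding constraints bind. We make no claim against mechanisms that are only Bayesian incentive compatible.

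Several ideas are borrowed. Ironing is from \cite{Myerson}, and the description of a mechanism by a tariff is the taxation principle \cite{Rochet}. Pricing each unit against the population able to trade it is Wilson's demand-profile method \cite{Wilson}. Splitting a prior into monotone paths is used by Haghpanah and Hartline \cite{HH} and Yang \cite{Yang}. The view of mechanisms as stochastically ordered random prices appears in \cite{FedEx,YY}. Our main new step is a lower bound on pay that holds for all of a worker's menus at once, and can therefore be summed over competing workers.

Section~\ref{sec:back} recalls the earlier results. Section~\ref{sec:model} gives the model and the characterization. Section~\ref{sec:alloc} constructs the optimal auction, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}
Consider a worker with unit cost $b\in[0,\bar b]$ and utility $p-bx$, where $x$ is his work and $p$ his pay. Fix everything except his cost bid. By Myerson's lemma \cite{Myerson,Kout}, bidding $b$ is always optimal if and only if $x$ is non-increasing and the pay is
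\begin{equation}\label{eq:myerson}
p(b)=b\,x(b)+\int_b^{\bar b}x(s)\,ds
\end{equation}
plus a constant. The constant is the utility of type $\bar b$. If $b$ has distribution $F$ and density $f>0$, the expectation of \eqref{eq:myerson} is $\E[\delta(b)x(b)]$, where $\delta(b)=b+F(b)/f(b)$ is the \emph{virtual cost}.

Mak and Lam \cite{ML} use the pay \eqref{eq:myerson}. They allocate $c$ units by minimizing $\sum_i\delta_i^kx_i^2$ subject to the declared capacities. With identically distributed costs and increasing $\delta$, the limit $k=\infty$ serves the lowest bids first. The auction of \cite{IK} instead ranks workers by $b+F(b\mid q)/f(b\mid q)$, where $q$ is the declared capacity.

\section{The two-stage reverse auction}\label{sec:model}
\subsection{Model}
There are $n$ workers. We drop the index $i$ when discussing one of them, and Table~\ref{tab:sym} lists the notation. A worker has a cost $v$ per unit and a capacity $q\in(0,\bar q]$, with $\bar q<\infty$. An expected fraction $\beta\in(0,1]$ of his work is accepted. His \emph{effective cost} is $b=v/\beta\in[0,\bar b]$, and his \emph{type} is $(b,q)$. The bounds $\bar b$ and $\bar q$ may differ between workers.

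In the first stage he bids any $(\hat b,\hat q)\in[0,\bar b]\times(0,\bar q]$. The platform assigns him $x\in[0,\hat q]$ units and promises pay $p\ge0$, with $p=0$ if $x=0$. In the second stage he delivers $z\ge0$ units and is paid pro rata. As in \cite{ML}, his utility is
\begin{equation}\label{eq:U}
\beta\,\omega(z)\,\big[p\min(z/x,1)-bz\big],
\end{equation}
where the pay term is zero if $x=0$. The weight $\omega$ expresses his reluctance to exceed capacity:
\begin{equation}\label{eq:omega}
\omega(z)=1\ \ (z\le q),\qquad 0\le\omega(z)\le q/z\ \ (z>q).
\end{equation}
The factor $\beta$ does not affect his choices, so we omit it.

An auction is \emph{strategyproof} if bidding $(b,q)$ and delivering $z=x$ maximizes \eqref{eq:U} for every worker, every type, every $\omega$ satisfying \eqref{eq:omega}, and all bids of the others. Since $z=0$ is available, a strategyproof auction is individually rational. Auctions are deterministic unless stated otherwise, and all rules are measurable.

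\begin{table}[t]
\caption{Main symbols}\label{tab:sym}
\centering
\begin{tabular}{ll}
\hline
$b,\ q$ & Effective unit cost and capacity\\
$x,\ p$ & Assigned work and promised pay\\
$T(y)$ & Tariff: pay for $y$ units\\
$\tau(y)$ & Rate paid for the $y$-th unit\\
$G_y(t)$ & $\Pr(b\le t,\ q>y)$\\
$\psi(b,y)$ & Ironed tail virtual cost of the $y$-th unit\\
$\Psi(b,x)$ & $\int_0^x\psi(b,y)\,dy$\\
$h_i$ & Convex penalty on Worker $i$'s workload\\
$c$ & Total work requested\\
\hline
\end{tabular}
\end{table}

\subsection{Exact conditions for strategyproofness}
Monotonicity in the cost bid is not sufficient, although Theorem~1 of \cite{ML} is stated as if it were. Take
\[
x_i=\hat q_i\min\Big(1,\ c\Big/\sum\nolimits_j\hat q_j\Big).
\]
This does not depend on cost bids, so \eqref{eq:myerson} pays $\bar b$ per unit. With two workers and $c=q_1=q_2=1$, a worker who declares capacity $2$ raises his share from $1/2$ to $2/3$, which he can still deliver. The exact condition is the following.

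\begin{theorem}\label{thm:char}
A two-stage auction is strategyproof if and only if, for every worker and all bids of the others, there is a tariff $T:[0,\bar q]\to[0,\infty)$ such that $T(0)=0$, $T(y)/y$ is non-increasing on $(0,\bar q]$, and for every bid $(b,q)$,
\begin{equation}\label{eq:tariff}
\begin{gathered}
x(b,q)\in\argmax_{0\le y\le q}\{T(y)-by\},\\
p(b,q)=T(x(b,q)).
\end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

Call an allocation rule \emph{capped} if, for every worker and all bids of the others, $x(b,q)=\min(q,X(b))$ for some non-increasing $X\ge0$. The proof of Lemma~3 in \cite{ML} uses this property, and the rules proposed there have it.

\begin{corollary}\label{cor:cap}
Let the pay be \eqref{eq:myerson}.
\begin{enumerate}
\item[(a)] Every capped rule is strategyproof. Its pay is $\int_0^x\tau(y)\,dy$, where $\tau$ is any non-increasing function into $[0,\bar b]$ with $\tau(y)\ge b$ for $y<X(b)$ and $\tau(y)\le b$ for $y>X(b)$.
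\item[(b)] A rule that is continuous in each worker's own cost bid is strategyproof only if it is capped.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

Without continuity there are more strategyproof rules. For example, the tariff $T(y)=\max(\min(2y,2),y)$ gives $x(\frac12,2)=1$ and $x(\frac12,4)=4$. We do not claim that the dominant strategy is unique. Under equal sharing it is not, because the cost bid has no effect.

\section{An optimal allocation for cost and equality}\label{sec:alloc}
An allocation is \emph{feasible} if
\begin{equation}\label{eq:feas}
0\le x_i\le\hat q_i,\qquad \sum_ix_i=\min\Big(c,\sum_i\hat q_i\Big),
\end{equation}
where $c>0$. The requester minimizes
\begin{equation}\label{eq:J}
J=\E\sum_i\big[p_i+h_i(x_i)\big]
\end{equation}
under truthful play, where each $h_i$ is convex and Lipschitz. Taking $h_i=0$ gives the expected promised pay, which is the cost measure of \cite{ML}. Taking $h_i(x)=\eta x^2$ penalizes concentration.

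Types are independent across workers, but need not be identically distributed. For each worker we assume throughout that:
\begin{itemize}
\item $b$ has a density conditional on $q$, and its marginal density is positive on $[0,\bar b]$;
\item $\Pr(q>y\mid b)>0$ for all $b$ and all $y<\bar q$.
\end{itemize}
Capacities may be discrete or continuous. For $0\le y<\bar q$, the function
\[
G_y(t)=\Pr(b\le t,\ q>y)
\]
is absolutely continuous and strictly increasing, with $G_y(0)=0$.

\begin{definition}
A worker's prior satisfies the \emph{weak} condition (W), or the \emph{strong} condition (S), if for all $0\le y<z<\bar q$, respectively,
\begin{align*}
\text{(W)}&\quad \Pr(q>z\mid q>y,\ b\le t)\ \text{ is non-increasing in }t,\\
\text{(S)}&\quad \Pr(q>z\mid q>y,\ b=t)\ \text{ is non-increasing in }t.
\end{align*}
\end{definition}

Condition (S) says that capacity decreases with cost in the hazard rate order. It holds if $b$ and $q$ are independent, and more generally if $b$ and $-q$ are affiliated. Averaging over $b\le t$ shows that (S) implies (W).

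These conditions point in the opposite direction to the regularity assumption of \cite{IK,MV}. The ratio $G_y/G_y'$ is a weighted average of $F(\cdot\mid q)/f(\cdot\mid q)$ over $q>y$. Their assumption makes it non-increasing in $y$, whereas (W) makes it non-decreasing. Both hold only if it is constant in $y$, that is, only if cost and capacity are independent.

\subsection{Tail virtual costs}
Offering the rate $t$ for a worker's $y$-th unit buys it with probability $G_y(t)$, at expected cost $tG_y(t)$. Define the cost curve $R_y$ by $R_y(G_y(t))=tG_y(t)$, and let $\check R_y$ be its greatest convex minorant. The \emph{tail virtual cost} $\psi(b,y)\in[0,\infty]$ is the left derivative of $\check R_y$ at $G_y(b)$, with $\psi(0,y)=0$. When no ironing is needed,
\[
\psi(b,y)=b+\frac{G_y(b)}{G_y'(b)}\quad\text{for almost all }b.
\]
Put $\Psi(b,x)=\int_0^x\psi(b,y)\,dy$ and
\[
\sigma_y(t)=\int_0^t\big(t-\psi(b,y)\big)\,dG_y(b).
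\]

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] $\psi(b,y)\ge b$, and $\psi$ is non-decreasing in $b$. Under (W) it is also non-decreasing in $y$.
\item[(b)] $\sigma_y\ge0$. Moreover, $\sigma_y(t)=0$ if $t=\sup\{b:\psi(b,y)\in I\}$ for a downward closed set $I\subseteq[0,\infty]$, where $\sup\emptyset=0$.
\item[(c)] $\E\Psi(b,q)\le\bar b\bar q$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:psi}.
\end{proof}

\subsection{The tail auction}
Give the $y$-th unit of Worker $i$, for $0\le y<\hat q_i$, the score
\[
m_i(\hat b_i,y)=\psi_i(\hat b_i,y)+h_i'(y),
\]
where $h_i'$ is the right derivative. The \emph{tail auction} buys units in increasing order of score until it has $c$ of them or none remain. Ties are broken by worker index and then by $y$. The pay is \eqref{eq:myerson}.

Explicitly, let $A_i(\lambda)$ be the total length of the other workers' units that precede a unit of Worker $i$ with score $\lambda$. Under (W), a unit $y<\hat q_i$ is bought exactly when
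\begin{equation}\label{eq:buy}
y+A_i\big(m_i(\hat b_i,y)\big)<c.
\end{equation}

\begin{lemma}\label{lem:auction}
Suppose every worker's prior satisfies (W). The tail auction is feasible, capped and strategyproof. At every bid profile it minimizes
\begin{equation}\label{eq:prog}
\sum_i\big[\Psi_i(\hat b_i,x_i)+h_i(x_i)\big]
\end{equation}
subject to \eqref{eq:feas}. Under truthful play, $\E p_i=\E\Psi_i(b_i,x_i)$ for every $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:auction}.
\end{proof}

\subsection{Optimality}
We now show that no competing mechanism can pay less than $\E\Psi$. The next two lemmas concern one worker, with the other bids fixed.

\begin{lemma}\label{lem:weak}
Under (W), every rule of the form \eqref{eq:tariff} satisfies $\E p\ge\E\Psi(b,x)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

Under (S) we can give the competitor much more power. Call a direct mechanism \emph{downward truthful} if, for every worker and all bids of the others, his expected work $x(b,q)\in[0,q]$ and finite expected pay $p(b,q)$ satisfy
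\begin{equation}\label{eq:down}
p(b,q)-bx(b,q)\ge\max\{0,\ p(b',q')-bx(b',q')\}
\end{equation}
for all $b,b'$ and all $q'\le q$. Such a mechanism may randomize, make lump-sum transfers, enforce delivery, and forbid overstated capacities. The class includes every strategyproof two-stage auction, and also randomized ones that are strategyproof only in expectation over their coins.

\begin{lemma}\label{lem:strong}
Under (S), every rule satisfying \eqref{eq:down} with $0\le x\le q$ has $\E p\ge\E\Psi(b,x)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

The proof splits the rule into one random price for each unit of capacity. The constraints against withholding allow each price to be chosen as a submartingale in the declared capacity. We then bound the cost of each unit separately.

\begin{theorem}\label{thm:opt}
Let the priors satisfy the standing assumptions of this section, and let each $h_i$ be convex and Lipschitz.
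\begin{enumerate}
\item[(a)] If every prior satisfies (W), the tail auction is strategyproof. It minimizes $J$ among all feasible deterministic strategyproof two-stage auctions and all lotteries over them.
\item[(b)] If every prior satisfies (S), it minimizes $J$ among all feasible downward truthful mechanisms.
\end{enumerate}
In both cases the minimum is the expectation of the optimal value of \eqref{eq:prog}.
\end{theorem}
\begin{proof}
Let $x^*$ be the allocation of the tail auction. Let $(x,p)$ be a competitor, averaged over its coins in case (b). The constraints \eqref{eq:feas} are convex, so $x$ is feasible. By Jensen's inequality, averaging does not increase the penalties.

Conditioning on the other workers' types leaves Worker $i$'s prior unchanged. Theorem~\ref{thm:char} and Lemma~\ref{lem:weak} in case (a), or Lemma~\ref{lem:strong} in case (b), therefore give $\E p_i\ge\E\Psi_i(b_i,x_i)$. Hence the competitor has
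\begin{align*}
J&\ge\E\sum_i\big[\Psi_i(b_i,x_i)+h_i(x_i)\big]\\
&\ge\E\sum_i\big[\Psi_i(b_i,x_i^*)+h_i(x_i^*)\big].
\end{align*}
By Lemma~\ref{lem:auction}, the last expression is the value of $J$ for the tail auction. Lotteries in (a) follow by linearity.
\end{proof}

\begin{corollary}\label{cor:front}
In either case of Theorem~\ref{thm:opt}, take $h_i(x)=\eta x^2$ with $\eta>0$. No mechanism in the corresponding class can improve on the tail auction in one of $\E\sum_ip_i$ and $\E\sum_ix_i^2$ without being worse in the other.
\end{corollary}
\begin{proof}
Such a mechanism would have a smaller $J$.
\end{proof}

If each worker's cost and capacity are independent, $\psi$ is Myerson's ironed virtual cost. With $h_i=0$ we then recover the known auction \cite{IK,Bhat}. An outside supplier with public capacity and convex Lipschitz cost $h_0$ can be added as Worker $0$, with $\psi_0=0$ and $p_0=0$, without changing the proofs. This covers reserve prices and shortfall penalties.

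\section{Examples}\label{sec:ex}
In this section the workers are identically distributed, $h_i=0$, and $b$ is uniform on $[0,1]$. For $y<\bar q$ we take
\begin{equation}\label{eq:family}
\Pr(q>y\mid b)=\big(1+L(y)\,b\big)^{-2},
\end{equation}
where $L$ is non-decreasing and right-continuous with $L(0)=0$. Condition (S) holds, and
\[
G_y(t)=\frac{t}{1+L(y)t},\qquad \psi(b,y)=2b+L(y)\,b^2 .
\]
No ironing occurs, so $\sigma_y\equiv0$. By \eqref{eq:payid} in Appendix~\ref{app:auction}, every capped rule with pay \eqref{eq:myerson} then has $\E p=\E\Psi(b,x)$.

\subsection{Sharing work can save money}
For $L(y)=y$, the optimal auction minimizes
\[
\sum_i\Big(\delta_ix_i+\tfrac18\delta_i^2x_i^2\Big),\qquad\delta_i=2b_i .
\]
The second term is a multiple of the objective that \cite{ML} uses, at $k=2$, to promote equality. Here it arises from cost minimization alone.

For a numerical comparison, let $n=c=\bar q=2$, with $L(y)=0$ for $y<1$ and $L(y)=4$ otherwise. Capacities are then $1$ or $2$, and equal sharing costs $2$. A worker with capacity $2$ and bid $b$ takes all the work if the other bid exceeds $\phi(b)$. Here $\phi(b)=b$ for the lowest-bid-first rule, and $\phi(b)=\min(1,b+2b^2)$ for the tail auction. The saving over equal sharing is
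\[
2\int_0^1\frac{1}{(1+4b)^2}\int_{\phi(b)}^1(2s-2b-4b^2)\,ds\,db .
\]
The probability that one worker gets nothing is $2\int_0^1(1-\phi(b))(1+4b)^{-2}db$. Table~\ref{tab:ex} gives the values. The tail auction is cheaper and also leaves a worker idle less often.

\begin{table}[t]
\caption{Two workers and two units}\label{tab:ex}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Rule & Expected pay & $\Pr(\text{a worker is idle})$\\
\hline
Equal sharing & $2$ & $0$\\
Lowest bid first & $\frac{60-\ln5}{32}\approx1.825$ & $\frac{4-\ln5}{8}\approx0.299$\\
Tail auction & $\frac{43}{24}\approx1.792$ & $\frac14$\\
\hline
\end{tabular}
\end{table}

\subsection{The saving is unbounded}
Theorem~4 of \cite{ML} identifies $k=\infty$ as the cost-minimizing rule. That conclusion does not survive dependence between cost and capacity, even approximately.

\begin{proposition}\label{prop:gap}
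For every $K$ there is an instance of \eqref{eq:family}, in which total capacity is always at least $c$, where the lowest-bid-first rule with pay \eqref{eq:myerson} has expected pay more than $K$ times that of the tail auction.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\section{Conclusion}\label{sec:concl}
Deterministic strategyproof two-stage auctions are exactly those given by tariffs with non-increasing average rates. When cheaper workers have larger capacities in the sense of (W), the best of them scores each unit by its tail virtual cost. Under (S), neither randomization nor the power to prevent overstated capacities improves on it. The same construction gives efficient trade-offs between pay and concentration of work.

Our results rely on a known prior and on independence between workers. They do not determine the optimum for other forms of dependence between cost and capacity, or under Bayesian incentive constraints. We have also treated equality only through a penalty in a single round, without modelling workers' decisions to leave the platform.

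\appendices

\section{Proof of Theorem \ref{thm:char}}\label{app:char}
Fix the other bids and write $u(b,q)=p(b,q)-bx(b,q)$.

\emph{Necessity.} Put $T(0)=0$ and, for $y>0$,
\[
T(y)=y\sup\Big\{\frac{p(b',q')}{x(b',q')}:\ x(b',q')\ge y\Big\},
\]
with $\sup\emptyset=0$. Then $T(y)/y$ is non-increasing.

Type $(b,q)$ can make any bid that is assigned at least $y$ units and then deliver $y\le q$. He can also deliver nothing. Hence
\[
T(y)-by\le u(b,q)\qquad(0\le y\le q).
\]
In particular $T$ is finite. By definition $T(x(b,q))\ge p(b,q)$, so equality holds at $y=x(b,q)$. This is \eqref{eq:tariff}.

\emph{Sufficiency.} By \eqref{eq:tariff}, $u(b,q)\ge0$. Suppose a deviation yields the assignment $x'$ and the worker delivers $z$. We may assume that the bracket in \eqref{eq:U} is positive. Then $x'>0$ and $z>0$, and the rate $r=T(x')/x'$ exceeds $b$.

Let $y=\min(z,x',q)$. By \eqref{eq:omega}, $\omega(z)\min(z,x')\le y$. His utility is therefore at most
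\[
\omega(z)(r-b)\min(z,x')\le(r-b)y .
\]
Since $y\le x'$, we have $ry\le T(y)$. Since $y\le q$, we have $T(y)-by\le u(b,q)$. So the deviation does not help.

\section{Proof of Corollary \ref{cor:cap}}\label{app:cap}
(a) One admissible choice is $\tau(y)=\sup\{b:X(b)>y\}$. For any admissible $\tau$, the tariff $T(y)=\int_0^y\tau$ has a non-increasing average rate, and $x=\min(q,X(b))$ maximizes $T(y)-by$ on $[0,q]$. By Fubini's theorem,
\[
\int_b^{\bar b}\min(q,X(s))\,ds=\int_0^q(\tau(y)-b)^+dy=T(x)-bx .
\]
Thus \eqref{eq:myerson} equals $T(x)$, and Theorem~\ref{thm:char} applies.

(b) Take $T$ from Theorem~\ref{thm:char} and put $X(b)=x(b,\bar q)$. Call $y$ \emph{best at} $s$ if it maximizes $T(y)-sy$ on $[0,\bar q]$. Adding two optimality inequalities shows that a quantity best at $s$ is at least any quantity best at $s'>s$. In particular $X$ is non-increasing. Let $0<b<\bar b$.

Suppose $q\ge X(b)$. Then $x(b,q)$ is best at $b$, so it lies between $X(b+\epsilon)$ and $X(b-\epsilon)$ for all small $\epsilon>0$. Continuity gives $x(b,q)=X(b)$.

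Suppose $q<X(b)$. We claim that $q$ is best at some $s>b$. If $q\ge X(\bar b)$, this follows from the intermediate value theorem. Otherwise, note that \eqref{eq:myerson} gives type $\bar b$ zero utility. Hence $T(y)\le\bar by$ for all $y$, with equality at $X(\bar b)$. As the average rate is non-increasing, equality also holds at $q$, so $q$ is best at $\bar b$. This proves the claim. For $y<q$ we now have
\[
T(q)-T(y)\ge s(q-y)>b(q-y),
\]
and so $x(b,q)=q$.

The cases $b=0$ and $b=\bar b$ follow by continuity.

\section{Proof of Lemma \ref{lem:psi}}\label{app:psi}
(a) Let $b>0$. We have $\psi(b,y)>\lambda$ exactly when every minimizer of $(t-\lambda)G_y(t)$ on $[0,\bar b]$ is smaller than $b$. Equivalently, some $s<b$ gives a strictly smaller value than every $t\ge b$. Therefore
\begin{align*}
\psi(b,y)&=\sup_{s<b}\ \min_{t\ge b}\ \frac{tG_y(t)-sG_y(s)}{G_y(t)-G_y(s)}\\
&=\sup_{s<b}\ \min_{t\ge b}\ \Big[t+\frac{(t-s)\,G_y(s)}{G_y(t)-G_y(s)}\Big].
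\end{align*}
This is at least $b$ and is non-decreasing in $b$. Condition (W) says that $G_z/G_y$ is non-increasing for $y<z$. Hence $G_y(s)/G_y(t)$ is non-decreasing in $y$ for $s<t$, and so is the bracket.

(b) Changing variables gives $\int_0^t\psi\,dG_y=\check R_y(G_y(t))$. Thus
\[
\sigma_y(t)=(R_y-\check R_y)(G_y(t))\ge0,
\]
with equality at $t=0$ and $t=\bar b$. If $\sigma_y(t)>0$, then $\check R_y$ is affine near $G_y(t)$, so $\psi(\cdot,y)$ is constant near $t$. Such a $t$ cannot be the supremum of $\{b:\psi(b,y)\in I\}$.

(c) By Tonelli's theorem and $\sigma_y(\bar b)=0$,
\[
\E\Psi(b,q)=\int_0^{\bar q}\bar b\,G_y(\bar b)\,dy\le\bar b\bar q .
\]

\section{Proof of Lemma \ref{lem:auction}}\label{app:auction}
By Lemma~\ref{lem:psi}(a), $m_i$ is non-decreasing in both arguments. The function $A_i$ is non-decreasing and does not depend on Worker $i$'s bid. So the set of pairs $(\hat b_i,y)\in[0,\bar b]\times[0,\bar q)$ satisfying \eqref{eq:buy} is downward closed and does not depend on $\hat q_i$. Let $X(b)$ and $\tau(y)$ be the lengths of its sections. Then $x_i=\min(\hat q_i,X(\hat b_i))$, and Corollary~\ref{cor:cap}(a) applies with this $\tau$.

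If $\sum_i\hat q_i\le c$, all units are bought. Otherwise, let $\lambda^*\le\infty$ be the least score such that the units with score at most $\lambda^*$ have total length at least $c$. All units with a lower score are bought, and they have total length at most $c$. No unit with a higher score is bought. The units with score $\lambda^*$ form at most $n$ intervals, which are filled in order until the total is $c$. The allocation is therefore feasible.

Up to a constant, \eqref{eq:prog} is the integral of the scores of the units bought. Any other feasible allocation exchanges units of score at most $\lambda^*$ for an equal length of units of score at least $\lambda^*$. This proves minimality.

Finally, fix the other bids. By Corollary~\ref{cor:cap}(a) and Fubini's theorem,
\begin{align}
\E[p-\Psi(b,x)]&=\int_0^{\bar q}\!\int_0^{\tau(y)}\!\big(\tau(y)-\psi(b,y)\big)\,dG_y(b)\,dy\nonumber\\
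&=\int_0^{\bar q}\sigma_y(\tau(y))\,dy. \label{eq:payid}
\end{align}
For fixed $y$, condition \eqref{eq:buy} has the form $\psi(\hat b_i,y)\in I$ with $I$ downward closed. The integrand vanishes by Lemma~\ref{lem:psi}(b).

\section{Proof of Lemma \ref{lem:weak}}\label{app:weak}
If $b'<b$ and $q'\ge q$, then $x(b',q')\ge x(b,q)$. Otherwise both quantities would be available to both types, and adding their optimality inequalities would give a contradiction. It follows that
\[
\tau(y,q)=\sup\{b:x(b,q)>y\}
\]
is non-decreasing in $q$. For each $y$, the events $\{x(b,q)>y\}$ and $\{b<\tau(y,q)\}$ agree almost surely, because $b$ has a density given $q$.

By Myerson's lemma and individual rationality,
\[
p\ge bx+\int_b^{\bar b}x(s,q)\,ds\ge\int_0^q\tau(y,q)\,1_{\{b<\tau(y,q)\}}\,dy .
\]
It therefore suffices to prove, for fixed $y$ and any non-decreasing $\tau:(y,\bar q]\to[0,\bar b]$, that
\begin{equation}\label{eq:layer}
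\E\big[(\tau(q)-\psi(b,y))\,1_{\{b<\tau(q),\ q>y\}}\big]\ge0 .
\end{equation}
By rounding $\tau$ down and using dominated convergence, we may assume that it takes finitely many values $t_1<\dots<t_N$.

Write $G,\psi,\sigma$ for $G_y,\psi(\cdot,y),\sigma_y$. For $1\le j\le N$ define
\begin{gather*}
M_j(t)=\Pr(b\le t,\ q>y,\ \tau(q)\ge t_j),\qquad w_j=M_j/G,\\
K_j(t)=\int_0^t(t-\psi)\,dM_j,\qquad D_j=K_j-w_j\sigma .
\end{gather*}
Set all four to zero for $j=N+1$. Each $M_j$ with $j\le N$ is some $G_z$ with $z\ge y$, or a limit of such functions. By (W), $w_j$ is non-increasing, and we define $w_j(0)$ as its limit. Also $1\ge w_j\ge w_{j+1}$.

The function $D_j$ is continuous, vanishes at $0$, and is absolutely continuous on $[\epsilon,\bar b]$ for every $\epsilon>0$. Almost everywhere,
\[
K_j'=M_j+(t-\psi)M_j',\qquad \sigma'=G+(t-\psi)G' .
\]
Substituting $M_j=w_jG$ and using Lemma~\ref{lem:psi},
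\[
D_j'=\big[(t-\psi)G-\sigma\big]\,w_j'\ge0 .
\]

The left side of \eqref{eq:layer} is $\sum_j[K_j(t_j)-K_{j+1}(t_j)]$. With $t_0=0$, this equals
\[
\sum_{j=1}^N(w_j-w_{j+1})(t_j)\,\sigma(t_j)+\sum_{j=1}^N\big[D_j(t_j)-D_j(t_{j-1})\big].
\]
Every term is non-negative.

\section{Proof of Lemma \ref{lem:strong}}\label{app:strong}
We use the following form of Strassen's theorem \cite{Strassen}; see also \cite[Theorem 4.A.5]{SS}. Let $\mu,\nu$ be compactly supported measures on $[0,\infty)$ with the same finite mass. Suppose that
\[
\int(t-b)^+\mu(dt)\le\int(t-b)^+\nu(dt)\quad\text{for all }b\ge0 .
\]
Then there is a Markov kernel $P$ on $[0,\infty)$ with $\mu P=\nu$ and $\int t'P(t,dt')\ge t$ for all $t$.

Steps 1--3 prove the inequality for a class of \emph{grid rules}, and Step 4 passes to the limit.

A grid rule is given by points $0=d_0<d_1<\dots<d_N=\bar q$ and functions $0=u_0\le u_1\le\dots\le u_N$ on $[0,\infty)$. Each $u_j$ is convex, non-increasing and $d_j$-Lipschitz, and vanishes for large arguments. Let $j(q)$ be the largest $j$ with $d_j\le q$. Type $(b,q)$ receives
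\[
x=-u_{j(q)}'(b+),\qquad p=u_{j(q)}(b)+bx .
\]

\subsection*{Step 1: One random price for each unit}
We can write $u_j(b)=\int(t-b)^+\nu_j(dt)$ for a compactly supported measure $\nu_j$. By adding mass at $0$, we make its total mass exactly $d_j$. Let $\nu_{j-1}^+$ be $\nu_{j-1}$ with a further mass $d_j-d_{j-1}$ at $0$. Since $u_{j-1}\le u_j$, Strassen's theorem gives a kernel $P_j$ from $\nu_{j-1}^+$ to $\nu_j$.

For each $y\in[0,\bar q)$ define a Markov chain $\tau_0^y,\dots,\tau_N^y$ as follows. If $d_j\le y$, put $\tau_j^y=0$. If $d_j>y$, draw $\tau_j^y$ from $P_j(\tau_{j-1}^y,\cdot)$. Each chain is a bounded submartingale, and we take it to be independent of the worker's type. By induction on $j$,
\[
\int_0^{d_j}\Pr(\tau_j^y\in\cdot\,)\,dy=\nu_j .
\]
For a fixed type $(b,q)$, put
\[
a_y=\Pr(\tau^y_{j(q)}>b),\qquad \pi_y=\E\big[\tau^y_{j(q)}1_{\{\tau^y_{j(q)}>b\}}\big].
\]
Both vanish for $y\ge d_{j(q)}$, and hence
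\begin{equation}\label{eq:split}
x=\int_0^qa_y\,dy,\qquad p=\int_0^q\pi_y\,dy .
\end{equation}

\subsection*{Step 2: The bound for one unit}
Fix $y$, and write $\tau_j,G,\psi$ for $\tau_j^y,G_y,\psi(\cdot,y)$. We show that
\begin{equation}\label{eq:unit}
\E\big[(\pi_y-\psi(b)\,a_y)\,1_{\{q>y\}}\big]\ge0 .
\end{equation}
For $t\ge0$ and $r\in[0,\bar b]$, define
\begin{align*}
K(t,r)&=\int_0^{\min(t,r)}(t-\psi)\,dG,\\
\kappa(t,r)&=\Big(\int_0^r(t-\psi)\,dG\Big)^+ .
\end{align*}
The function $\kappa$ is convex and non-decreasing in $t$, being the positive part of a non-decreasing affine function.

We claim that $K-\kappa$ is non-decreasing in $r$. For $r\le t$, the integral defining $\kappa$ is at least $\sigma_y(r)\ge0$, so $K=\kappa$. For $r\ge t$, $K$ is constant in $r$, while $\kappa$ is non-increasing because $\psi(b)\ge b\ge t$ on $[t,\bar b]$. This proves the claim.

For $\xi\in(0,1)$, let $Q(b,\xi)$ be the $\xi$-quantile of $q$ conditional on $b$ and on $q>y$. By (S), it is non-increasing in $b$. The law of $(b,q)$ restricted to $\{q>y\}$ is the image of $dG(b)\,d\xi$ under $(b,\xi)\mapsto(b,Q(b,\xi))$.

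Fix $\xi$. Put $r_j=\sup\{b:Q(b,\xi)\ge d_j\}$ for $0\le j\le N$, with $\sup\emptyset=0$, and put $r_{N+1}=0$. Then $\bar b=r_0\ge r_1\ge\dots\ge r_{N+1}$, and the types with $b\in(r_{j+1},r_j)$ face the price $\tau_j$. The contribution of this $\xi$ to \eqref{eq:unit} is
\begin{align*}
&\sum_{j=0}^N\E\big[K(\tau_j,r_j)-K(\tau_j,r_{j+1})\big]\\
&\ge\sum_{j=0}^N\E\big[\kappa(\tau_j,r_j)-\kappa(\tau_j,r_{j+1})\big]\\
&=\E\kappa(\tau_0,r_0)+\sum_{j=1}^N\E\big[\kappa(\tau_j,r_j)-\kappa(\tau_{j-1},r_j)\big].
\end{align*}
The inequality uses the claim, and the equality uses $\kappa(t,0)=0$. The first term is non-negative. So is each remaining term, by Jensen's inequality and the submartingale property. Integrating over $\xi$ proves \eqref{eq:unit}.

\subsection*{Step 3: Adding the units}
By \eqref{eq:split} and \eqref{eq:unit},
\[
\E p\ge\E\int_0^q\psi(b,y)\,a_y\,dy .
\]
We have $0\le a_y\le1$ and $\int_0^qa_y\,dy=x$. Since (S) implies (W), $\psi(b,\cdot)$ is non-decreasing. The inner integral is therefore smallest when $a_y=1_{\{y<x\}}$, so it is at least $\Psi(b,x)$. This proves the lemma for grid rules.

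\subsection*{Step 4: General rules}
Let $(x,p)$ satisfy \eqref{eq:down}, and put $u=p-bx\ge0$. For each $q$,
\[
u(b,q)=\max_{b'}\,[p(b',q)-bx(b',q)].
\]
Thus $u(\cdot,q)$ is convex, non-increasing and $q$-Lipschitz. Its derivative is $-x(\cdot,q)$ outside a countable set. Also $u$ is non-decreasing in $q$, and so it is bounded by $u(0,\bar q)$.

The monotone function $\Lambda(q)=\int_0^{\bar b}u(b,q)\,db$ has countably many discontinuities. Choose nested finite grids, indexed by $m\ge2$, whose union is dense in $[0,\bar q]$ and contains them all. Let $q_m$ be $q$ rounded down to the $m$-th grid, which is positive for large $m$. Then $\Lambda(q_m)\to\Lambda(q)$. The functions $u(\cdot,q_m)$ increase to a Lipschitz limit that is at most $u(\cdot,q)$ and has the same integral. The limit is therefore $u(\cdot,q)$.

On the $m$-th grid, for $j\ge1$ and $b\ge0$, define
\[
u_j(b)=\Big[\big(1-\tfrac1m\big)\,u(\min(b,\bar b),d_j)+\tfrac{d_1}{m}(\bar b-b)\Big]^+ .
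\]
These functions are convex, non-increasing and $d_j$-Lipschitz. They are ordered in $j$ and vanish for large $b$. They therefore define a grid rule $(x^m,p^m)$.

For each $q$, its utility converges pointwise to $u(\cdot,q)$ on $[0,\bar b]$. By convexity, the right derivatives converge at every interior point where $u(\cdot,q)$ is differentiable. Since $b$ has a density given $q$, we obtain $(x^m,p^m)\to(x,p)$ almost surely.

The $p^m$ are uniformly bounded. Moreover $0\le\Psi(b,x^m)\le\Psi(b,q)$, which is integrable by Lemma~\ref{lem:psi}(c). Dominated convergence in $\E p^m\ge\E\Psi(b,x^m)$ completes the proof.

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}
Fix an integer $r\ge2$, and put $\ell=r^6$, $\bar q=\ell+1$ and $c=n$. In \eqref{eq:family}, take $L(y)=0$ for $y<1$ and $L(y)=\ell$ otherwise. Capacities are $1$ or $\ell+1$, so their total is at least $c$. If a worker's first unit is offered the rate $t_1$ and his later units the rate $t_2\le t_1$, his expected supply is
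\begin{equation}\label{eq:supply}
t_1+1-\frac{1}{1+\ell t_2}.
\end{equation}
Both rules are capped, so Corollary~\ref{cor:cap}(a) describes their pay. Let $n\to\infty$ with $r$ fixed.

\emph{Lowest bid first.} Let $t_0=1/(2r^3)$. Then $t_0(1+\ell t_0)=t_0+\frac14<1$, so \eqref{eq:supply} is less than $1$ at $t_1=t_2=t_0$. By the law of large numbers, with probability tending to $1$ the workers bidding at most $t_0$ have total capacity at most $n-\bar q$. On this event, any worker who bid below $t_0$ would receive his full capacity. Every unit is then paid at least $t_0$. The expected pay is at least $n(t_0-o(1))$.

\emph{Tail auction.} Let $\lambda=2r^{-2}$. A first unit has score at most $\lambda$ when $b\le t_1=r^{-2}$. A later unit has score at most $\lambda$ when $b\le t_2$, where
\[
(1+\ell t_2)^2=1+2r^4 .
\]
Hence $t_2\le\sqrt2\,r^{-4}$ and $1/(1+\ell t_2)<t_1$, so \eqref{eq:supply} exceeds $1$.

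With probability tending to $1$, the units with score at most $\lambda$ have total length at least $n+\bar q$. On this event no worker could sell a unit with score above $\lambda$. First units are then bought only from workers with $b\le t_1$, at rates at most $t_1$. Later units are paid at most $t_2$. Off this event the total pay is at most $n$. The expected pay is therefore at most
\[
n\big(t_1^2+t_2+o(1)\big)\le n\big((1+\sqrt2)\,r^{-4}+o(1)\big).
\]

For large $n$, the ratio of the two expected payments exceeds $r/5$. Choosing $r\ge5K$ proves the proposition.

\end{document}
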